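\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\here}{\textsf{here}}

\title{Universally Optimal Search With Predictions:\\ A Kraft Inequality for Trees and Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searching a sorted array is the standard first example of an algorithm with predictions. Dinitz and Dong extended it to trees, where a query returns the first edge on the way to the target, and gave bounds that are optimal for the worst tree of each pathwidth. We ask for an algorithm that is optimal for the graph at hand. Our main result is a Kraft inequality for graph search. It determines, target by target and up to a constant factor, which query costs are achievable on any tree, and more generally on any graph of bounded treewidth. From it we obtain a deterministic polynomial-time algorithm that takes a predicted vertex or distribution of unknown quality and is within a constant factor of the best randomized algorithm that is designed for the same graph and prediction and is told the size of the error. For treewidth $w$ the factor is $O(w\log w)$, and every deterministic algorithm loses $\Omega(w)$. On trees of pathwidth $k$ we also improve the best known bound for distributional predictions, $O(H(p)+k\log\eta)$, by replacing the entropy with the optimal cost for the true distribution. Finally, we show that these guarantees fail on weighted planar graphs, so among minor-closed classes they hold exactly when the treewidth is bounded.
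\end{abstract}

\section{Introduction}

An algorithm with predictions receives a hint about its input, typically from a learned model, with no promise that the hint is any good. Its cost should be small when the hint is accurate and should grow slowly with the error. How slowly it \emph{can} grow depends on the structure of the instance, and ideally the algorithm would achieve the best possible rate on every instance.

For sorted arrays this is well understood. A predicted position with error $d$ leads to $O(\log d)$ queries~\cite{BY76,MV22}. A predicted distribution at earth mover's distance $\eta$ from the true distribution $p$ leads to $O(H(p)+\log\eta)$ expected queries, where $H$ is the entropy~\cite{DILMNV24,Dong26}. One principle explains both bounds. By Kraft's inequality and weighted median search~\cite{Meh75}, we can find every position $t$ in $O(b(t))$ queries if and only if $\sum_t 2^{-O(b(t))}\le 1$.

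An array is a path, and the same problem makes sense on any graph~\cite{OP06,EKS16}.

\begin{definition}
In the \emph{Search on Graphs} problem, the input is a connected graph $G=(V,E)$ with $n\ge2$ vertices and positive edge lengths. A target $t\in V$ is hidden. A query to $q\ne t$ returns a neighbor of $q$ that begins a shortest path from $q$ to $t$, with ties broken adversarially. The \emph{cost} $c_A(t)$ of an algorithm $A$ is its expected number of queries up to and including the query to $t$.
\end{definition}

Dinitz and Dong studied predictions for this problem on trees with unit lengths. They showed that $O(\log d)$ queries do not suffice in general. For pathwidth $k$ they obtained $O(k\log d)$ with a predicted vertex~\cite{DD26a} and $O(H(p)+k\log\eta)$ with a predicted distribution~\cite{DD26b}. These bounds are \emph{existentially} optimal: for each $k$, some tree attains them. On a given tree they can be far from the truth. A star can be searched in two queries whatever the entropy is. A complete binary tree of height $h$, with every edge subdivided into $2^h$ edges, has pathwidth $\Theta(\log n)$, yet its balls have $O(d^2)$ vertices and $O(\log d)$ queries suffice.

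We therefore compare with the best algorithm for the given graph. For a set $U$ of distributions on $V$, let
\[
\OPT(U)=\inf_A\ \sup_{p\in U}\ \E_{t\sim p}[c_A(t)],
\]
where $A$ ranges over all randomized algorithms, with no limit on running time. We write $\OPT(s,d)$ when $U$ consists of the distributions supported on the ball $B(s,d)$. We write $\OPT(\hat p,\eta)$ when $U$ consists of the distributions within earth mover's distance $\eta$ of $\hat p$, and $\OPT(p)$ when $U=\{p\}$. Borrowing a term from distributed computing~\cite{GKP98}, we call an algorithm \emph{universally optimal} if it matches this benchmark up to a constant factor without knowing $d$ or $\eta$.

Is there a universally optimal algorithm for trees? Exactly which trees allow $O(\log d)$ queries? And how far beyond trees can such guarantees go?

\subsection{Our Results}

We answer these questions by finding the form that Kraft's inequality takes on graphs. Throughout, logarithms are in base $2$, $w\ge1$ is the treewidth of $G$, and $\kappa=w\log(w+1)$. On trees, $w=\kappa=1$.

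\subsubsection{Initial Lower Bound}

Kraft's inequality fails on a star because one query can have many different answers. It survives on sets of targets for which a few answers are enough.

\begin{definition}
A set $S\subseteq V$ is \emph{$\Delta$-thin} if every $q\in V$ has a set $N_q$ of at most $\Delta$ neighbors such that, for every $t\in S\setminus\{q\}$, some shortest path from $q$ to $t$ begins with an edge from $q$ to $N_q$. For weights $\mu\colon V\to\mathbb{R}_{\ge0}$, let $\|\mu\|_\Delta$ be the largest total weight of a $\Delta$-thin set.
\end{definition}

In a tree, $S$ is $\Delta$-thin exactly when it lies in a subtree of maximum degree at most $\Delta$.

\begin{theorem}\label{thm:necessary}
For every graph, every $\Delta\ge1$, and every deterministic or randomized algorithm $A$, the weights $\mu(t)=(\Delta+1)^{-c_A(t)}$ satisfy $\|\mu\|_\Delta\le1$.
\end{theorem}

This is a standard counting argument, which we give in Appendix~\ref{app:lower}.

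\subsubsection{Bounded treewidth: upper bound}

Our main result is the converse: when the treewidth is bounded, thin sets are the only obstruction to fast search.

\begin{theorem}[Kraft inequality for graph search]\label{thm:main}
Let $G$ have treewidth $w$ and let $\Delta=8(w+1)$. There is a deterministic algorithm which, given weights $\mu\colon V\to\mathbb{R}_{\ge0}$, finds every target $t$ with $\mu(t)>0$ using at most
\[
2(w+1)\left(1+\log\frac{\|\mu\|_\Delta}{\mu(t)}\right)
\]
queries. For fixed $w$ and rational input, it runs in polynomial time.
\end{theorem}

Together, the two theorems describe all achievable costs. Fix any budgets $b(t)\ge1$. If $\|(\Delta+1)^{-b}\|_\Delta>1$, then no algorithm meets them, even with randomization. Otherwise our algorithm meets all of them within a factor $O(\kappa)$.

For intuition, recall that querying a weighted median halves the total weight of the remaining candidates~\cite{EKS16}. This gives a bound with $\mu(V)$ in place of $\|\mu\|_\Delta$, and the ratio between the two can be $\Omega(n)$ even on trees. We instead halve the weight of the \emph{heaviest thin set} of candidates. Consider two disjoint regions of the graph with small boundaries. From outside, a region is reached through its boundary, and hence along only a few edges. With suitable definitions, this lets us merge thin sets from the two regions with no increase in $\Delta$. So two disjoint regions cannot both hold more than half of the maximum weight. By the Helly property, one bag of a tree decomposition meets all regions that do, and we query that bag.

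Since $\|\cdot\|_\Delta$ is subadditive, algorithms can be combined by adding their weights.

\begin{corollary}\label{cor:combine}
Let $A_1,\dots,A_m$ be deterministic or randomized algorithms for $G$, and let $\pi_1,\dots,\pi_m>0$ have sum at most $1$. There is a deterministic algorithm that finds every target $t$ using
$O\bigl(\min_i\{\kappa\, c_{A_i}(t)+w\log(1/\pi_i)\}\bigr)$ queries.
\end{corollary}

For bounded treewidth, then, randomization saves only a constant factor on every target. Competing with the best of $m$ algorithms costs a constant factor plus $O(\log m)$ queries, whereas running them in parallel costs a factor of $m$.

\subsubsection{Universal optimality}

Theorem~\ref{thm:main} reduces the use of a prediction to the choice of weights, and good weights can be found by linear programming.

\begin{theorem}\label{thm:universal}
There are deterministic algorithms, running in polynomial time for fixed $w$, with the following guarantees.
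\begin{enumerate}
\item[(a)] Given a predicted vertex $s$, every target $t$ is found using $O(\kappa)\cdot\OPT(s,\dist(s,t))$ queries.
\item[(b)] Given a predicted distribution $\hat p$, a target drawn from any distribution $p$ is found using $O(\kappa)\cdot\OPT(\hat p,\eta)$ expected queries, where $\eta$ is the earth mover's distance between $p$ and $\hat p$.
\item[(c)] Given nonempty polytopes of distributions $U_1\subseteq\dots\subseteq U_r$, a target drawn from any $p\in U_i$ is found using $O(\kappa)\cdot\OPT(U_i)$ expected queries, for every $i$.
\end{enumerate}
\end{theorem}

Part (c) covers other kinds of predictions and error measures: take $U_i$ to be the distributions for which the error is at most the $i$th threshold. The benchmark in part (a) also has a combinatorial description.

\begin{corollary}\label{cor:characterization}
Let $\theta(s,d)$ be the size of a largest $8(w+1)$-thin subset of $B(s,d)$. Then
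\[
\frac{\log\theta(s,d)}{\log(8w+9)}\le\OPT(s,d)\le2(w+1)\bigl(1+\log\theta(s,d)\bigr).
\]
In particular, a class of trees with unit lengths can be searched with $O(\log(\dist(s,t)+2))$ queries if and only if its subtrees of maximum degree at most $16$ and radius at most $d$ have $(d+2)^{O(1)}$ vertices.
\end{corollary}

We can also compare with an algorithm that knows $p$ itself. Let $\rho(d)=\max_s\OPT(s,d)$ be the cost of recovering from an error of size $d$ in $G$. Let $W_\rho(p,\hat p)$ be the minimum of $\E[\rho(\dist(s,t))]$ over all couplings of $s\sim\hat p$ and $t\sim p$.

\begin{theorem}\label{thm:distribution}
Given $\hat p$, a target drawn from an unknown distribution $p$ can be found deterministically, in polynomial time for fixed $w$, using
\begin{enumerate}
\item[(a)] $O(wH(p)+\kappa W_\rho(p,\hat p))$ expected queries on every graph of treewidth $w$, and
\item[(b)] $O(\OPT(p)+W_\rho(p,\hat p))$ expected queries on every tree. For unit lengths and pathwidth $k$, this is $O(\OPT(p)+k\log(1+\eta))$.
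\end{enumerate}
\end{theorem}

Weighted median search gives $\OPT(p)\le H(p)+1$, so part (b) implies the bound of~\cite{DD26b}. It is smaller by a factor $\Theta(\log n)$ on some trees.

\paragraph{Robustness.}
No separate safeguard against bad predictions is needed. Each benchmark above is at most the worst-case cost of the best algorithm for $G$ that ignores the prediction, and that cost is at most $1+\log n$~\cite{EKS16}.

\paragraph{Running Time.}
The running time is $n^{O(w^2)}$ times a polynomial in the input length. The main step is a dynamic program, given in Appendix~\ref{app:computing}. We have not tried to optimize the exponent, and we report no experiments.

\subsubsection{Treewidth lower bound}

Is the dependence on treewidth necessary? One might hope for the same results on planar graphs, which have small separators. This turns out to be impossible.

\begin{theorem}\label{thm:lower}
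The following hold for graphs with edge lengths.
\begin{enumerate}
\item[(a)] For every $h\ge1$ there is a planar graph with $2^{O(h)}$ vertices and a ball $B(s,d)$ such that $\OPT(s,d)\le3$, but every deterministic algorithm makes more than $h$ queries on some target in the ball. The same holds for a graph of treewidth $O(h)$.
\item[(b)] For every $h\ge1$ there are a planar graph with $2^{O(h)}$ vertices, a ball $B(s,d)$, and $4h$ deterministic algorithms such that every target in the ball is found by one of them within two queries, but $\OPT(s,d)\ge h/2$.
\item[(c)] Unless every problem in $\mathrm{W}[1]$ has a randomized fixed-parameter algorithm, no randomized polynomial-time algorithm has cost $O(\OPT(s,\dist(s,t)))$ on all planar graphs.
\end{enumerate}
\end{theorem}

By part (a), the factor $O(w\log w)$ in Theorem~\ref{thm:universal} is optimal up to the logarithm. A minor-closed class of unbounded treewidth contains every planar graph~\cite{RS86}. So Theorems~\ref{thm:universal} and~\ref{thm:lower} give a dichotomy.

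\begin{corollary}\label{cor:dichotomy}
A minor-closed class of graphs, with arbitrary edge lengths, admits a universally optimal deterministic algorithm for search with a predicted vertex if and only if it has bounded treewidth. Under the assumption in Theorem~\ref{thm:lower}(c), the same is true for randomized polynomial-time algorithms.
\end{corollary}

The Kraft inequality itself fails on planar graphs even with unit lengths (Remark~\ref{rem:unit}). We do not know whether Corollary~\ref{cor:dichotomy} holds for unit lengths.

\subsection{Related Work}

\paragraph{Algorithms with Predictions.}
The framework goes back to Lykouris and Vassilvitskii~\cite{LV21} and is surveyed in~\cite{MV22}. The closest papers to this one are those of Dinitz and Dong~\cite{DD26a,DD26b}. For arrays, Dinitz et al.~\cite{DILMNV24} introduced distributional predictions, and they handle $m$ predictions at a multiplicative cost of $\log m$. Dong~\cite{Dong26} found the optimal leading constants by convolving the prediction with a heavy-tailed distribution and then running weighted median search. Our proof of Theorem~\ref{thm:distribution}(a) uses the same mixing argument. Megow, Stein, and Verschae~\cite{MSV26} study search in arrays when the distribution is known to lie in an uncertainty set.

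\paragraph{Search in trees and graphs.}
On trees, a worst-case optimal deterministic strategy can be computed in linear time~\cite{Sch89,OP06}, and weighted centroid search is a $2$-approximation for a known distribution~\cite{BGKK23}. Czerwi\'nski, Nadara, and Pilipczuk~\cite{CNP21} proved that every tree of treedepth $h$ has a subtree of maximum degree three and treedepth $\Omega(h)$. Up to constants, this is Theorem~\ref{thm:main} for a tree with uniform weights. Combined with doubling, these results can be used to derive our statements about a single predicted vertex on a tree. They do not cover arbitrary weights or graphs with cycles.

Emamjomeh-Zadeh, Kempe, and Singhal~\cite{EKS16} introduced the model on general graphs and showed that computing an optimal strategy is hard under the Exponential Time Hypothesis. This model differs from the one in which a query deletes a vertex and returns the component of the target, whose complexity is the treedepth. Here a vertex can reveal the target even if it is far from all candidates and separates none of them.

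\paragraph{Techniques.}
The fact that querying a separator locates the target (Lemma~\ref{lem:separate}) appears in work of Jones and Kinnersley~\cite{JK26}. Subtrees with at most two boundary nodes are a standard tool for search trees on trees~\cite{BCIKL20,BK22}. Our planar instances use grids with row-dependent lengths, as in~\cite{GPPR04,AD16}. Koch, Strassle, and Tan~\cite{KST24} earlier derived hardness for decision trees from the hardness of decoding.

\section{Preliminaries and Notation}\label{sec:prelims}

We write $\ell(e)$ for the length of an edge, $\dist$ for distance, and $B(s,d)=\{t:\dist(s,t)\le d\}$. The earth mover's distance between $\hat p$ and $p$ is the minimum of $\E[\dist(s,t)]$ over couplings of $s\sim\hat p$ and $t\sim p$. A polytope is given as a projection of an explicit system of rational linear inequalities.

\begin{definition}[Direction oracle]
A neighbor $y$ of $q$ is \emph{valid for $t$ at $q$} if $\dist(q,t)=\ell(qy)+\dist(y,t)$. An \emph{oracle for $t$} maps $t$ to $\here$ and every other vertex $q$ to a neighbor that is valid for $t$ at $q$.
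\end{definition}

Formally, $c_A(t)\in[1,\infty]$ is the maximum over oracles for $t$ of the expected number of queries. So the algorithms we compete with face an adversary who does not see their random bits. Our own algorithm is deterministic and never repeats a query, so its guarantees also hold when ties are broken adaptively.

\begin{lemma}\label{lem:separate}
If some neighbor is valid at $q$ for both $t$ and $t'$, then no shortest path from $t$ to $t'$ contains $q$.
\end{lemma}
\begin{proof}
If $y$ is such a neighbor, then $\dist(t,t')\le\dist(t,y)+\dist(y,t')<\dist(t,q)+\dist(q,t')$.
\end{proof}

A \emph{tree decomposition} of $G$ is a tree $\cT$ with a \emph{bag} $\chi(x)\subseteq V$ at each node $x$. Every edge has both ends in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The \emph{treewidth} is the least $w$ for which there is a decomposition with bags of size at most $w+1$. We fix such a decomposition with at most $n$ nodes, which can be computed within our time bound~\cite{ACP87}. We write $\chi(Z)=\bigcup_{x\in Z}\chi(x)$, and we set
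\[
\beta=2(w+1),\qquad\Delta=4\beta.
\]

\begin{definition}[Piece]
A \emph{piece} is a nonempty connected set $P$ of nodes of $\cT$ with at most two neighbors outside $P$. Its \emph{boundary} $\partial P$ is the union of the bags of those neighbors. Its \emph{interior} $V_P$ is the set of vertices that appear only in bags of $P$.
\end{definition}

There are $O(n^2)$ pieces. Each has $|\partial P|\le\beta$ and $V_P\cap\partial P=\emptyset$, and disjoint pieces have disjoint interiors. A vertex that appears in bags both inside and outside $P$ belongs to $\partial P$. Hence every path from $V_P$ to $V\setminus V_P$ meets $\partial P$.

\begin{lemma}[Splitting a piece]\label{lem:split}
For every piece $P$ and node $x\in P$ there is a set $Z$ with $x\in Z\subseteq P$ and $|Z|\le2$ such that every component of $P\setminus Z$ is a piece. Moreover, $V_P$ is the disjoint union of $X=V_P\cap\chi(Z)$ and the interiors of these components, and the boundary of each component lies in $\partial P\cup X$.
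\end{lemma}
\begin{proof}
If $P$ has at most one outside neighbor, take $Z=\{x\}$. Otherwise let $a,b$ be its outside neighbors, let $z\in P$ be the median of $a,b,x$ in $\cT$, and take $Z=\{x,z\}$. The outside neighbors of a component of $P\setminus Z$ are among $a,b,x,z$. A component adjacent to three distinct such nodes would contain their median. That median is $z$, so this is impossible.

The nodes containing a vertex of $V_P\setminus X$ form a connected subset of $P\setminus Z$, so the vertex is in the interior of exactly one component. The last claim holds because $\chi(Z)\setminus V_P\subseteq\partial P$.
\end{proof}

A set $N$ of neighbors of $q$ \emph{serves} a vertex $t$ if $t=q$ or some member of $N$ is valid for $t$ at $q$. It serves a set if it serves each element. Any $j$ vertices can be served by at most $j$ neighbors.

\begin{lemma}[Serving across a boundary]\label{lem:gate}
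Let $P$ be a piece, let $q\notin\partial P$, and suppose that exactly one of $q,t$ lies in $V_P$. A set $N$ of neighbors of $q$ serves $t$ if and only if it serves some $b\in\partial P$ that lies on a shortest path from $q$ to $t$. In particular, if $N$ serves $\partial P$ then it serves $t$.
\end{lemma}
\begin{proof}
Every shortest path from $q$ to $t$ contains some $b\in\partial P$, and $b\ne q$. If the second vertex of the path is in $N$, then its prefix shows that $N$ serves $b$. Conversely, suppose that $b$ lies on a shortest path from $q$ to $t$. Then every shortest path from $q$ to $b$ extends to a shortest path from $q$ to $t$, so a neighbor that is valid for $b$ is valid for $t$.
\end{proof}

\section{Main Algorithm and Analysis}\label{sec:upper}

\subsection{The Algorithm}

Fix the weights $\mu$. Give each vertex $q$ a fixed set $F_q$ of at most $\beta$ \emph{free} neighbors. These matter only for the running time, and Appendix~\ref{app:computing} chooses them independently of $\mu$. A reader interested only in query complexity may take $F_q=\emptyset$.

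The algorithm maintains a piece $P$ and the set $C$ of vertices for which all answers so far are valid. It measures progress with a version of thinness that also accounts for the boundary of $P$.

\begin{definition}[Potential]
A set $S\subseteq V_P$ is \emph{thin in $P$} if every $q\in V_P$ has a set $N_q$ of at most $3\beta$ neighbors such that $F_q\cup N_q$ serves $S\cup\partial P$. For $C\subseteq V$, let
\[
\Phi(P,C)=\max\{\mu(S): S\subseteq C\cap V_P\text{ and $S$ is thin in $P$}\}.
\]
We write $\|\mu\|_*=\Phi(\cT,V)$.
\end{definition}

A set that is thin in $\cT$ is $\Delta$-thin, so $\|\mu\|_*\le\|\mu\|_\Delta$. Both quantities are maxima of nonnegative linear functions of $\mu$, so both are monotone, homogeneous, and subadditive.

\begin{definition}[Cells and heavy pieces]
A \emph{cell} of $(P,C)$ is a pair $(P',C')$ obtained as follows. Choose a piece $P'\subseteq P$ and a neighbor $y_q$ of each $q\in\partial P'$. Let $C'$ consist of the vertices $v\in C\cap V_{P'}$ such that $y_q$ is valid for $v$ at $q$ for all $q\in\partial P'$. The piece $P'$ is \emph{heavy} if some cell $(P',C')$ has $\Phi(P',C')>\Phi(P,C)/2$.
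\end{definition}

A cell describes what could remain after querying the boundary of $P'$. Each phase of Algorithm~\ref{alg:main} splits $P$ so that no heavy piece survives.

\begin{algorithm}[ht]
\caption{Thin-Set Halving}\label{alg:main}
\begin{algorithmic}[1]
\Require Graph $G$, tree decomposition $\cT$, weights $\mu$, direction oracle
\State $P\gets\cT$, $C\gets V$
\Loop
\State Choose a node $x\in P$ that lies in every heavy piece of $(P,C)$\label{line:helly}
\State Let $Z$ and $X$ be given by Lemma~\ref{lem:split} for $P$ and $x$
\State Query the vertices of $X$, stopping if an answer is $\here$
\State Remove from $C$ every vertex for which one of these answers is not valid
\State $P\gets$ the component of $P\setminus Z$ whose interior contains $C$\label{line:descend}
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first show that the algorithm is well defined and finds the target, and then count its queries.

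\subsubsection{Correctness}

The key step is that thin sets in disjoint cells can be merged.

\begin{lemma}\label{lem:merge}
If $(P_1,C_1)$ and $(P_2,C_2)$ are cells of $(P,C)$ and $P_1\cap P_2=\emptyset$, then
\[
\Phi(P_1,C_1)+\Phi(P_2,C_2)\le\Phi(P,C).
\]
\end{lemma}
\begin{proof}
Let $S_i$ attain $\Phi(P_i,C_i)$. The sets $S_1$ and $S_2$ are disjoint subsets of $C\cap V_P$, so it suffices to show that $S_1\cup S_2$ is thin in $P$. Consider any $q\in V_P$.

Suppose that $q\in V_{P_1}$. Keep the set $N_q$ from the definition of $S_1$ being thin in $P_1$. Then $F_q\cup N_q$ serves $S_1$ and $\partial P_1$. By Lemma~\ref{lem:gate}, it also serves every vertex outside $V_{P_1}$. This includes $S_2$ and $\partial P$. The case $q\in V_{P_2}$ is symmetric.

Now suppose that $q$ lies in neither interior. We claim that each $S_i$ is served by at most $\beta$ neighbors of $q$. If $q\in\partial P_i$, then the single neighbor $y_q$ chosen for the cell serves $S_i$. If $q\notin\partial P_i$, take at most $\beta$ neighbors that serve $\partial P_i$. They serve $S_i$ by Lemma~\ref{lem:gate}. Adding at most $\beta$ neighbors that serve $\partial P$ gives a set $N_q$ of size at most $3\beta$, as required.
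\end{proof}

\begin{lemma}\label{lem:correct}
Every step of Algorithm~\ref{alg:main} is well defined. The algorithm finds the target $t$ without repeating a query, and $t\in C\subseteq V_P$ at the start of every phase.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:merge}, any two heavy pieces intersect. Pairwise intersecting subtrees of a tree have a common node, so the node in line~\ref{line:helly} exists. If no piece is heavy, any node of $P$ will do.

We maintain the following invariant at the start of each phase: $t\in C\subseteq V_P$, every vertex of $\partial P$ has been queried, and no vertex of $V_P$ has been queried. It holds initially.

Consider a phase that does not find $t$. The target stays in $C$ because all answers are valid for it. By Lemma~\ref{lem:split}, $t\in V_{P'}$ for some component $P'$ of $P\setminus Z$. At the end of the phase, all of $\partial P'\subseteq\partial P\cup X$ has been queried, and no vertex of $V_{P'}$ has. Suppose that some remaining candidate $t'$ lay outside $V_{P'}$. A shortest path from $t$ to $t'$ would contain a vertex $q\in\partial P'$. The answer at $q$ is valid for both $t$ and $t'$, contradicting Lemma~\ref{lem:separate}. So $C\subseteq V_{P'}$, line~\ref{line:descend} selects $P'$, and the invariant is preserved.

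Finally, $P$ loses a node in every unsuccessful phase, so some phase finds $t$.
\end{proof}

\subsubsection{Query Complexity}

\begin{theorem}\label{thm:queries}
If $\mu(t)>0$, then Algorithm~\ref{alg:main} makes at most $\beta\bigl(1+\log(\|\mu\|_*/\mu(t))\bigr)$ queries on target $t$.
\end{theorem}
\begin{proof}
Suppose that a phase takes $(P,C)$ to $(P',C'')$. The piece $P'$ does not contain $x$, so it is not heavy. Let $(P',C')$ be the cell of $(P,C)$ in which each $y_q$ is the answer received at $q$. Then $C''\subseteq C'$, so
\[
\Phi(P',C'')\le\Phi(P',C')\le\Phi(P,C)/2.
\]
Thus the potential at the start of phase $j$ is at most $2^{1-j}\|\mu\|_*$. It is also at least $\mu(t)$, because $t\in C\cap V_P$ and $\{t\}\cup\partial P$ can be served at any vertex by at most $\beta+1\le3\beta$ neighbors. Hence there are at most $1+\log(\|\mu\|_*/\mu(t))$ phases. Each makes $|X|\le\beta$ queries.
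\end{proof}

\subsubsection{Proof of the Main Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The query bound follows from Theorem~\ref{thm:queries} and $\|\mu\|_*\le\|\mu\|_\Delta$. There are at most $n$ phases, and each examines $O(n^{\beta+2})$ cells. The potential of each cell is computed by Lemma~\ref{lem:compute}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:combine}]
Let $\mu(t)=\sum_i\pi_i(\Delta+1)^{-c_{A_i}(t)}$. By Theorem~\ref{thm:necessary} and subadditivity, $\|\mu\|_\Delta\le1$. For every $i$ we have $\log(1/\mu(t))\le c_{A_i}(t)\log(\Delta+1)+\log(1/\pi_i)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Using Predictions}\label{sec:predictions}

\subsection{Universal optimality}

Let $\Lambda=\log(\Delta+1)$, so that $\beta\Lambda=O(\kappa)$. We find nearly optimal weights for each error level and then add them up.

\begin{lemma}\label{lem:weights}
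Given nonempty polytopes of distributions $U_1\subseteq\dots\subseteq U_r$, we can compute positive weights $\mu$, in polynomial time for fixed $w$, such that $\|\mu\|_*\le2$ and
\[
\E_{t\sim p}\bigl[\log(1/\mu(t))\bigr]\le2(\Lambda+2)\,\OPT(U_i)\qquad\text{for all $i$ and all $p\in U_i$.}
\]
\end{lemma}
\begin{proof}
Let $L=\lceil\log n\rceil$. For $t\in V$ and $0\le j\le L$, introduce variables $z_{t,j}\ge0$ with $\sum_jz_{t,j}=1$. Put $\nu(t)=\sum_j2^{-j}z_{t,j}$ and $b(t)=\sum_jj\,z_{t,j}$. By Jensen's inequality, $\log(1/\nu(t))\le b(t)$. For each $i$, consider the linear program that minimizes $\lambda$ subject to
\[
\nu(S)\le2\ \text{ for all $S$ thin in $\cT$},\qquad
\sum_tp(t)b(t)\le\lambda\ \text{ for all $p\in U_i$}.
\]
Lemma~\ref{lem:compute} separates the first family of constraints, and linear optimization over $U_i$ separates the second. So the ellipsoid method solves the program in polynomial time~\cite{GLS88}. Let $\lambda_i$ be its value, and let $\nu_i$ be the weights in an optimal solution. Setting $z_{t,L}=1$ for all $t$ shows that $\lambda_i\le L$.

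We claim that $\lambda_i\le\Lambda\,\OPT(U_i)+1$. Given any algorithm $A$, set $z_{t,j}=1$ for $j=\min\{L,\lceil\Lambda c_A(t)\rceil\}$. Then $\nu(t)\le(\Delta+1)^{-c_A(t)}+1/n$, so $\|\nu\|_*\le2$ by Theorem~\ref{thm:necessary}. Also $b(t)\le\Lambda c_A(t)+1$. Taking the infimum over $A$ proves the claim.

For each $h\in\{1,\dots,L\}$, let $i(h)$ be the largest index with $\lambda_{i(h)}\le h$, if there is one. Summing over the values of $h$ for which $i(h)$ exists, define
\[
\mu=\sum_h2^{-h}\nu_{i(h)}.
\]
Subadditivity gives $\|\mu\|_*\le2$. Now fix $i$ and $p\in U_i$, and let $h=\max\{1,\lceil\lambda_i\rceil\}$. Then $i(h)\ge i$, so $p\in U_{i(h)}$. It follows that
\[
\E_{t\sim p}\bigl[\log(1/\mu(t))\bigr]\le h+\lambda_{i(h)}\le2h.
\]
Finally, $h\le\Lambda\,\OPT(U_i)+2$ and $\OPT(U_i)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For (c), run Algorithm~\ref{alg:main} with the weights from Lemma~\ref{lem:weights} and apply Theorem~\ref{thm:queries}. For (a), let $U_i$ consist of the distributions supported on the $i$th smallest ball around $s$, and take $p$ to be concentrated on $t$.

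For (b), let $\varepsilon=\min_e\ell(e)/n$. Apply (c) to the earth mover's balls around $\hat p$ of radii $0,\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending with the first radius that exceeds the diameter of $G$. There are polynomially many, and each is a projection of a polytope of couplings.

If $\eta\ge\varepsilon$, then one of these radii lies in $[\eta,2\eta]$, so the expected cost is $O(\kappa)\cdot\OPT(\hat p,2\eta)$. If $p'$ is within distance $2\eta$ of $\hat p$, then $(p'+\hat p)/2$ is within distance $\eta$. Any algorithm's expected cost on this mixture is at least half of its expected cost on $p'$. Hence $\OPT(\hat p,2\eta)\le2\,\OPT(\hat p,\eta)$.

If $\eta<\varepsilon$, then an optimal coupling has $s\ne t$ with probability less than $1/n$. The algorithm never makes more than $n$ queries, so its expected cost under $p$ exceeds its expected cost under $\hat p$ by at most $1$. The latter is $O(\kappa)\cdot\OPT(\hat p,0)\le O(\kappa)\cdot\OPT(\hat p,\eta)$.
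\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:characterization}]
For the lower bound, apply Theorem~\ref{thm:necessary} to a largest $\Delta$-thin subset of the ball. For the upper bound, apply Theorem~\ref{thm:main} to the indicator function of the ball. In a tree, $\theta(s,d)$ is the size of a largest subtree of $B(s,d)$ with maximum degree at most $16$. The last statement now follows from these bounds and Theorem~\ref{thm:universal}(a).
\end{proof}

\subsection{Competing with the true distribution}

On a tree, an algorithm that is fast for one target can be made fast for all nearby targets.

\begin{lemma}\label{lem:stable}
Let $A$ be a deterministic algorithm on a tree that finds every target without repeating a query. There is a deterministic algorithm $A^+$ such that
\[
c_{A^+}(v)=O\bigl(c_A(u)+\rho(\dist(u,v))\bigr)\qquad\text{for all }u,v\in V.
\]
If $A$ runs in polynomial time, then so does $A^+$.
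\end{lemma}
\begin{proof}
For $1\le j\le n$, let $A_j$ run $A$ for $j$ queries and then run the algorithm of Theorem~\ref{thm:universal}(a), with the last queried vertex as its prediction. Obtain $A^+$ from Corollary~\ref{cor:combine} with $\pi_j=2^{-j}$. Each target in a tree has only one oracle, so the costs $c_{A_j}$, and hence the weights, can be computed by simulation.

Fix $u$ and $v$. Let $j\le c_A(u)$ be the first step at which $A$, on target $u$, queries a vertex of the path from $u$ to $v$. Every vertex off this path gives the same answer for $u$ and for $v$. So $A$ makes the same first $j$ queries on target $v$, and the last of them is within distance $\dist(u,v)$ of $v$. Thus $c_{A_j}(v)\le j+O(\rho(\dist(u,v)))$, and $c_{A^+}(v)=O(c_{A_j}(v)+j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distribution}]
Let $(s,t)$ be a coupling that attains $W=W_\rho(p,\hat p)$. Note that $W\ge1$.

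For (a), let $\mu_u$ be the weights that Lemma~\ref{lem:weights} gives for the balls around $u$. Then $\|\mu_u\|_*\le2$, and $\log(1/\mu_u(v))\le O(\Lambda)\rho(\dist(u,v))$ for all $v$. Run Algorithm~\ref{alg:main} with $\mu=\sum_u\hat p(u)\mu_u$, which has $\|\mu\|_*\le2$. Since $\hat p(u)\ge\Pr[s=u,\ t=v]$, we have $\mu(v)\ge p(v)\,\E[\mu_s(v)\mid t=v]$ whenever $p(v)>0$. By Jensen's inequality,
\[
\E\bigl[\log(1/\mu(t))\bigr]\le H(p)+\E\bigl[\log(1/\mu_s(t))\bigr]\le H(p)+O(\Lambda W).
\]
Theorem~\ref{thm:queries} gives the claim.

For (b), averaging over the random bits shows that $\OPT(p)$ is attained by a deterministic algorithm $A$. We may assume that $A$ finds every target without repeating a query. Lemma~\ref{lem:stable} with $(u,v)=(t,s)$ gives
\[
\OPT(\hat p)\le\E[c_{A^+}(s)]=O(\OPT(p)+W).
\]
Let $\hat A$ be the algorithm of Theorem~\ref{thm:universal}(c) for the single set $\{\hat p\}$. We run $\hat A^+$, which does not depend on $p$. Lemma~\ref{lem:stable} with $(u,v)=(s,t)$ gives
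\[
\E[c_{\hat A^+}(t)]=O(\E[c_{\hat A}(s)]+W)=O(\OPT(\hat p)+W)=O(\OPT(p)+W).
\]
For unit lengths and pathwidth $k$, we have $\rho(0)=1$, and $\rho(d)=O(k\log(1+d))$ for $d\ge1$ by~\cite{DD26a}. Applying Jensen's inequality to a coupling that attains $\eta$ gives $W=O(1+k\log(1+\eta))$.
\end{proof}

\appendix

\section{Lower Bounds}\label{app:lower}

We begin with the counting bound.

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let $S$ be $\Delta$-thin, with sets $N_q$. For each $t\in S$, fix an oracle whose answer at every $q\ne t$ lies in $N_q$. Fix the random bits of $A$, and let $Q(t)$ be its number of queries against this oracle. Encode an answer at $q$ by one of $\Delta+1$ symbols: $\here$, or an index into $N_q$.

A finite run gives a string of length $Q(t)$ in which $\here$ appears only at the end. The string determines the queries, and hence $t$. These strings therefore form a prefix-free code, and Kraft's inequality gives $\sum_{t\in S}(\Delta+1)^{-Q(t)}\le1$. Now take expectations over the random bits. The function $x\mapsto(\Delta+1)^{-x}$ is convex and decreasing, and $\E[Q(t)]\le c_A(t)$, so $\sum_{t\in S}(\Delta+1)^{-c_A(t)}\le1$.
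\end{proof}

The rest of this appendix proves Theorem~\ref{thm:lower}. The idea is that a planar graph can behave like a sorted array together with an arbitrary collection of extra tests.

\subsection{Hard Instance Construction}

A \emph{test system} consists of a finite set $\Gamma$ of labels and tests $f_1,\dots,f_m\colon\Gamma\to\{0,1\}$, some of which are \emph{marked}. A \emph{tester} is a deterministic procedure that adaptively applies tests to a hidden label. It stops and \emph{wins} as soon as a marked test returns $1$.

Fix a test system and an integer $h\ge1$. Let $J=2^{h+2}|\Gamma|$. Divide $\{0,\dots,J-1\}$ into $2^{h+2}$ \emph{blocks} of $|\Gamma|$ consecutive indices, and assign every label once in each block. We write $f_i(j)$ for the value of $f_i$ on the label of $j$.

Let $L=8(m+1)J$ and $M=JL$. Start with the grid on the integer points $(x,y)$ with $0\le x<J$ and $|y|<(m+1)J$. Vertical edges have length $M$, and horizontal edges in row $y$ have length $L-8|y|$. The targets are $t_j=(j,0)$.

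For each test $f_i$, add a vertex $q_i$ and two paths with edges of length $1$,
\[
q_i,u^+_{i,0},\dots,u^+_{i,J-1}\qquad\text{and}\qquad q_i,u^-_{i,0},\dots,u^-_{i,J-1}.
\]
Put $b^+_{i,g}=f_i(g)$ and $b^-_{i,g}=1-f_i(g)$. Join $u^\pm_{i,g}$ to the grid vertex $(0,\pm(iN+g))$, where $N=J$, by an edge called \emph{leg $g$}. Its length is
\[
K-M(iJ+g)+4g^2-(g+1)-b^\pm_{i,g}.
\]
Here $K$ is an integer, polynomial in $m$ and $J$, that makes every leg longer than the diameter of the grid. Finally, if $f_i$ is marked, contract its upper path into $q_i$ and add $g+1$ to the length of upper leg $g$, for each $g$.

Call the resulting graph $G$. To see that it is planar, place $q_i$ at $(-i,0)$ and $u^\pm_{i,g}$ at $(-i,\pm(iJ+g))$. The legs of test $i$ are horizontal and pass above or below the paths of all tests $i'<i$. Contraction preserves planarity. With $s=t_0$ and $d=(J-1)L$, the ball $B(s,d)$ is exactly the set of targets.

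We also define a variant $G'$. Replace the grid by a path $t_0,\dots,t_{J-1}$ with edges of length $4$. Let leg $g$ end at $t_g$ and have length $K-(g+1)-b^\pm_{i,g}$, where $K$ makes every leg longer than this path. Treat marked tests as before, and take $s=t_0$ and $d=4(J-1)$. For each $g<J-1$, form a bag from $t_g,t_{g+1}$ and all vertices $q_i,u^\pm_{i,g},u^\pm_{i,g+1}$. This sequence of bags shows that $G'$ has treewidth at most $5m+1$.

\begin{lemma}[Answers in the construction]\label{lem:answers}
Let the target be $t_j$, in $G$ or in $G'$. If $f_i$ is marked and $f_i(j)=1$, then the answer at $q_i$ reveals $j$. Otherwise it reveals exactly the value $f_i(j)$. At every other vertex, the answer is determined by the comparison ($<$, $=$, or $>$) of $j$ with an index that depends only on that vertex. For the vertex $t_x$ this index is $x$.
\end{lemma}
\begin{proof}
Consider $G$ first. Since legs are long, a shortest path to $t_j$ never leaves the grid after entering it. From $(x,y)$, moving horizontally to column $j$ and then vertically costs $M|y|+|x-j|(L-8|y|)$, which is less than $M(|y|+1)$. So a shortest path uses exactly $|y|$ vertical edges and stays between rows $0$ and $y$. Row $y$ is strictly the cheapest of these rows, so the path just described is the unique shortest one. The answer at $(x,y)$ is therefore determined by comparing $j$ with $x$.

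It follows that the best route from $q_i$ to $t_j$ through leg $g$ on side $\pm$ has length
\begin{equation}\label{eq:route}
K+4g^2-b^\pm_{i,g}+j\bigl(L-8(iJ+g)\bigr)=D_{ij}+4(g-j)^2-b^\pm_{i,g},
\end{equation}
where $D_{ij}=K+jL-8ijJ-4j^2$. The unique minimum has $g=j$, and it is on the upper side exactly when $f_i(j)=1$. This proves the claims about $q_i$.

From $u^\pm_{i,a}$, the route through leg $g$ on the same side has length~\eqref{eq:route} plus $|a-g|-(g+1)$. Replacing $g=j$ by another value increases this length by at least $4(g-j)^2-2|g-j|-1>0$. For $g=j$ the length is at most $D_{ij}+a-1$. Any route through the other side has length at least $(a+1)+(D_{ij}-1)$. So the unique shortest path uses leg $j$ on the same side, and its first edge is determined by comparing $j$ with $a$.

In $G'$, the answer at $t_x$ compares $j$ with $x$, and the route length in~\eqref{eq:route} becomes $K+4|g-j|-b^\pm_{i,g}$. The same argument applies with $D_{ij}=K$, since $4|g-j|-2|g-j|-1>0$ for $g\ne j$.
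\end{proof}

Next we show that the comparisons are of little use, because every block contains every label.

\begin{lemma}[From searching to testing]\label{lem:tester}
Suppose that no tester with at most $h$ tests wins on more than an $\alpha$ fraction of the labels. Then, in $G$ and in $G'$, every randomized algorithm finds a uniformly random target within $h$ queries with probability at most $\alpha+1/4$. If $\alpha<1$, then every deterministic algorithm makes more than $h$ queries on some target.
\end{lemma}
\begin{proof}
Take a deterministic algorithm. By Lemma~\ref{lem:answers}, its first $h$ queries form a decision tree of comparisons and tests. End each branch when a comparison gives equality or a marked test returns $1$. Each remaining node has at most two continuing branches, so fewer than $2^h$ nodes remain. Call a block \emph{clean} if it contains no index used in a remaining comparison. At least three quarters of the blocks are clean.

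For targets in a fixed clean block, each remaining comparison has a fixed strict outcome. Substituting these outcomes leaves a tester with at most $h$ tests. No remaining node queries a target of the block. So such a target can be found within $h$ queries only if the tester wins on its label. Hence at most an $\alpha$ fraction of each clean block is found within $h$ queries. This gives both claims for deterministic algorithms, and averaging over random bits gives the randomized claim.
\end{proof}

\subsection{Proof of the Treewidth Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let the labels be the $h$-element subsets of $\{1,\dots,2h\}$. Test $f_i$ asks whether $i$ belongs to the label, and all $2h$ tests are marked. Then $G$ has $2^{O(h)}$ vertices and $G'$ has treewidth $O(h)$.

For every target, a uniformly random $q_i$ reveals it with probability $1/2$. Repeating until this happens and then querying the target shows that $\OPT(s,d)\le3$. On the other hand, a tester applies a fixed sequence of tests until it wins, and some label avoids any $h$ given tests. So $\alpha<1$, and Lemma~\ref{lem:tester} applies.
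\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the labels be $1,\dots,4h$. Test $f_i$ asks whether the label is $i$, and all tests are marked. The $i$th algorithm queries $q_i$ and then, if the target was revealed, queries the target. Every target is found in two queries by one of these algorithms. A tester with $h$ tests wins on at most a quarter of the labels. By Lemma~\ref{lem:tester}, every algorithm makes more than $h$ queries on a random target with probability at least $1/2$.
\end{proof}

For part (c) we use two known results.

\begin{fact}[{\cite[Theorem 5.1]{BBE21}}]\label{fact:mld}
For every constant $\gamma\ge1$, the following problem is $\mathrm{W}[1]$-hard with parameter $k$. Given vectors $a_1,\dots,a_e,y\in\F_2^D$ and an integer $k\ge1$, distinguish the case that $y$ is a sum of at most $k$ of the $a_i$ from the case that $y$ is not a sum of at most $\gamma k$ of them.
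\end{fact}

\begin{fact}[\cite{NN93}]\label{fact:bias}
In time polynomial in $D$ and $1/\varepsilon$, one can construct a multiset in $\F_2^D$ over which the average of $(-1)^{\langle a,x\rangle}$ has absolute value at most $\varepsilon$ for every $a\ne0$.
\end{fact}

The Fourier coefficients of the indicator of an affine subspace have absolute values that sum to $1$. So every affine subspace has the same probability, up to an additive $\varepsilon$, under this multiset and under the uniform distribution.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose that a randomized polynomial-time algorithm $A$ has cost at most $\sigma\cdot\OPT(s,\dist(s,t))$ on all planar graphs, for some integer $\sigma\ge1$. Take an instance of Fact~\ref{fact:mld} with $\gamma=24\sigma$. Choose an even integer $r$, depending only on $k$ and $\sigma$, so that $h=12\sigma rk$ satisfies $h2^{-r/2}\le1/8$.

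The labels are the entries $(x^1,\dots,x^r)$ of a multiset in $(\F_2^D)^r$ given by Fact~\ref{fact:bias} with $\varepsilon=2^{-h-3}$. For each $i$ and each $c\le r$, there is an unmarked test $\langle a_i,x^c\rangle$. For each $z\in\F_2^r$, there is a marked test asking whether $\langle y,x^c\rangle=z_c$ for all $c$. The graph $G$ can be built in fixed-parameter time. We run $A$ for $h$ queries on a uniformly random target.

Suppose that $y$ is a sum of at most $k$ of the $a_i$. Then $rk$ unmarked tests determine the correct $z$, its marked test reveals the target, and one more query finishes. So $\OPT(s,d)\le rk+2\le3rk$, and $A$ has expected cost at most $h/4$. By Markov's inequality, it succeeds with probability at least $3/4$.

Now suppose that $y$ is not a sum of at most $\gamma k$ of the $a_i$. Consider the decision tree of a tester with at most $h$ tests. For each node $v$ with a marked test, let $R_v$ be the event that all unmarked tests above $v$ have the outcomes leading to $v$. Let $W_v\subseteq R_v$ be the event that the test at $v$ also returns $1$. The tester wins only if some $W_v$ occurs.

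First let $x^1,\dots,x^r$ be independent and uniform. Fewer than $h/(\gamma k)=r/2$ of them receive more than $\gamma k$ unmarked tests above $v$. For each of the others, $y$ is outside the span of the vectors used to test it. Conditioned on $R_v$, the corresponding bits $\langle y,x^c\rangle$ are therefore independent and uniform. Hence $\Pr[W_v]\le2^{-r/2}\Pr[R_v]$. The tester stops when it wins, so the paths to two nodes of the same depth diverge at an unmarked test, and their events $R_v$ are disjoint. Summing over the $h$ depths gives $\sum_v\Pr[W_v]\le h2^{-r/2}\le1/8$.

Each $W_v$ is empty or an affine subspace, and there are fewer than $2^h$ nodes. Passing to a uniformly random label adds at most $2^h\varepsilon=1/8$ to the sum. So $\alpha\le1/4$, and by Lemma~\ref{lem:tester} the algorithm succeeds with probability at most $1/2$. A constant number of repetitions distinguishes the two cases. This is a randomized fixed-parameter algorithm for a $\mathrm{W}[1]$-hard problem.
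\end{proof}

\begin{remark}[Unit lengths]\label{rem:unit}
The lengths in $G$ are integers of size polynomial in $m$ and $J$, so we may subdivide every edge into unit edges. At a new vertex on an edge $vv'$, let the oracle point toward $v$ whenever this is valid. That happens exactly when $\dist(v,t_j)-\dist(v',t_j)$ is at most a fixed threshold.

As a function of $j$, this difference is monotone for a horizontal edge. Up to sign and an additive constant, it is $8|x-j|$ for a vertical edge in column $x$, and $4(g-j)^2$ for leg $g$ when that leg is attached to $q_i$. For any other leg $g$ it is $4(g-j)^2-|g-j|+j+b^\pm_{i,j}$, which increases as $j$ moves away from $g$. In every case the answer tests whether $j$ lies in an interval, so two comparisons simulate it.

Parts (a) and (b) thus hold for planar graphs with unit lengths if the ball is replaced by the set $\{t_0,\dots,t_{J-1}\}$ and the lower bounds are halved. So Corollary~\ref{cor:combine} does not hold on these graphs with constant factors, and neither does Theorem~\ref{thm:main} for any constant $\Delta$.
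\end{remark}

\section{Computing the Potential}\label{app:computing}

Thinness places a constraint on every pair of a vertex and a target, so it is not obvious that the potential can be computed efficiently. We choose the free neighbors so that each target is constrained by only $O(\beta\log n)$ vertices.

Build a hierarchy of pieces with root $\cT$. To expand a piece $R$, apply Lemma~\ref{lem:split} at a centroid of $R$, obtaining sets $Z_R$ and $X_R$. The children of $R$ are the components of $R\setminus Z_R$, and each has at most half as many nodes as $R$. The hierarchy has at most $n$ pieces, and each has at most $\log n$ proper ancestors. The sets $X_R$ have size at most $\beta$ and partition $V$.

For $q\in X_R$, let $F_q$ be a set of at most $\beta$ neighbors that serves $\partial R$. By Lemma~\ref{lem:gate}, $F_q$ serves every vertex outside $V_R$.

\begin{lemma}\label{lem:compute}
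For every piece $P$ and set $C\subseteq V$, we can compute $\Phi(P,C)$ and a set attaining it with $n^{O(w^2)}$ arithmetic operations.
\end{lemma}
\begin{proof}
For $q\in V_P$, an \emph{option} at $q$ is a set $Y\supseteq\partial P$ that consists of all vertices served by $F_q\cup N$, for some set $N$ of at most $3\beta$ neighbors of $q$. For $q\notin V_P$, the only option is $V$. Each vertex has at least one and at most $n^{3\beta}$ options. By definition, $\Phi(P,C)$ is the maximum of $\mu(C\cap V_P\cap\bigcap_qY_q)$ over all choices of an option $Y_q$ at each vertex $q$.

For a piece $R$ of the hierarchy and a set $D\subseteq V_R$, define
\[
\Psi(R,D)=\max_{(Y_q)_{q\in V_R}}\ \mu\Bigl(D\cap\bigcap_{q\in V_R}Y_q\Bigr).
\]
We want $\Psi(\cT,C\cap V_P)$. If $R'$ is a child of $R$, then by our choice of free neighbors every option at a vertex of $V_{R'}$ contains $V\setminus V_{R'}$. So these options affect only the vertices of $V_{R'}$, and
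\[
\Psi(R,D)=\max_{(Y_q)_{q\in X_R}}\Bigl[\mu(D'\cap X_R)+\sum_{R'\text{ child of }R}\Psi(R',D'\cap V_{R'})\Bigr],
\qquad D'=D\cap\bigcap_{q\in X_R}Y_q.
\]
This maximum has at most $n^{3\beta^2}$ terms. We evaluate the recursion from the root and store each value after computing it.

It remains to count the sets $D$ that arise for a fixed $R$. Each has the form $C\cap V_P\cap V_R\cap\bigcap_qY_q$, where $q$ ranges over the sets $X_{R''}$ of the proper ancestors $R''$ of $R$. There are at most $\beta\log n$ such vertices $q$, and none lies in $V_R$. At most $\beta$ of them lie in $\partial R$, and each of those has at most $n^{3\beta}$ options. For each of the others, either there is only one option, or Lemma~\ref{lem:gate} shows that $Y_q\cap V_R$ is determined by $Y_q\cap\partial R$. In both cases $Y_q\cap V_R$ takes at most $2^\beta$ values. The number of sets $D$ is therefore at most
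\[
\bigl(n^{3\beta}\bigr)^{\beta}\cdot\bigl(2^\beta\bigr)^{\beta\log n}=n^{4\beta^2}.
\]
This proves the time bound. Recording the maximizing options yields a set that attains $\Phi(P,C)$.
\end{proof}

\end{document}
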